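# Graded Paths Are Not Syntactic Sugar: Counting in Regular XPath

Claude

*Autonomous unpublished manuscript*

**Abstract.** On finite ordered trees, counting the nodes reached by a path, up to a constant, adds no expressive power to the μ-calculus or to Conditional XPath. We show that it does add power to Regular XPath, that is, to PDL with converse and nested tests. One test `count(.|α) = 1` suffices, where α is a deterministic path that iterates upward and downward moves. We also show that arbitrarily nested counting up to constants cannot express loop tests. Both separations hold for properties of the root, even if the weaker logic may guess the positions of finitely many nominals.

## 1 Introduction

An XPath expression can ask how many nodes a path reaches. When this number is compared with a constant, the resulting *graded path* is usually regarded as an abbreviation. For example, `count(child::a) > 1` can be replaced by `child::a/following-sibling::a`.

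Bárcenas, Genevès, Layaïda and Schmitt [BGLS10] add graded paths to a μ-calculus of finite trees. There they bring succinctness and no expressive power, since fixpoints already define all regular properties. Counting can also be eliminated from Conditional XPath, which is complete for first-order logic [Mar05].

Between these two languages lies Regular XPath, which has the Kleene star on paths and no other recursion. Neither argument applies to it, and the known logical characterisations concern its extensions [tC06, tCS10]. Can it count along its own paths? The smallest instance of the question is the XPath 1.0 idiom for node identity:

```
count(. | α) = 1
```

**Contribution and Outline.** We prove that graded paths define a separate level of expressive power:

$$\text{Regular XPath}\ \subsetneq\ \text{Regular XPath with counting}\ \subsetneq\ \text{Regular XPath with loop tests}.$$

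For the first separation, we give a Regular XPath expression that defines an involution whose fixed points Regular XPath cannot select. It uses tests and converse moves under a star, so it is not one of the cycle-free trails of [BGLS10].

Section 2 defines the logics and states the main theorem. Section 3 constructs trees on which a given walking automaton learns nothing. Section 4 derives the separations. Section 5 discusses related work, and Section 6 concludes.

## 2 Tree Logics with Graded Paths

### 2.1 Trees, Trails and Formulas

Trees are finite, ordered and node-labelled. A modality $m$ is the move to the first child, the move to the next sibling, or the converse of either. Trails and formulas are given by

$$\alpha ::= m \mid \phi? \mid \alpha,\alpha \mid \alpha\cup\alpha \mid \alpha^*,\qquad \phi ::= \top \mid p_a \mid \neg\phi \mid \phi\wedge\phi \mid \langle\alpha\rangle\phi .$$

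The semantics is that of PDL, and $p_a$ tests for the label $a$. We write $\epsilon$ for $\top?$ and call this logic RX. It has two extensions:

- RX$^{\#}$ adds $\langle\alpha\rangle_{>k}\phi$ for $k\in\mathbb N$. It holds at $v$ if $\alpha$ leads from $v$ to more than $k$ distinct nodes satisfying $\phi$.
- RX$^{\rm loop}$ adds $\mathrm{loop}(\alpha)$. It holds at $v$ if $\alpha$ leads from $v$ to $v$.

The new formulas may be nested freely and used in tests. Ten Cate [tC06] proved that RX$^{\rm loop}$ defines exactly the unary queries of FO$^*$, the extension of first-order logic by transitive closures of formulas with exactly two free variables. Hence it contains RX$^{\#}$.

A *nominal* is an extra proposition that holds at exactly one node. A formula with nominals *accepts* a tree if it holds at the root for some placement of its nominals.

### 2.2 Wires and Circuits

A *term* is a binary tree whose leaves are labelled $0$, $1$ or $\bullet$ (a *mark*), and whose inner nodes are labelled $\oplus$ or $\vee$ (the *gates*). Its *value* is its Boolean value, where $\oplus$ is exclusive or and $\bullet$ counts as $1$.

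Each node has four *pins* ${\downarrow}0,{\downarrow}1,{\uparrow}0,{\uparrow}1$, joined by directed *wires*. In the table, $r$ is a gate with children $x,y$.

| Node | Wires |
|---|---|
| $0$ | ${\downarrow}b\to{\uparrow}b$ |
| $1$ or $\bullet$ | ${\downarrow}b\to{\uparrow}(1-b)$ |
| $\oplus$ with $b=0,1$; $\vee$ with $b=0$ | $r{\downarrow}b\to x{\downarrow}b,\quad x{\uparrow}b\to y{\downarrow}b,\quad y{\uparrow}b\to r{\uparrow}b$ |
| $\vee$ with $b=1$ | $r{\downarrow}b\to y{\downarrow}b,\quad y{\uparrow}b\to x{\downarrow}b,\quad x{\uparrow}b\to r{\uparrow}b$ |

The wire ${\downarrow}1\to{\uparrow}0$ of each mark carries a *token*.

The wires form two *open paths* and some disjoint cycles, called *circuits*. By induction, the open path starting at ${\downarrow}b$ ends at ${\uparrow}(b\oplus\text{value})$. A gate closes a new circuit exactly when it is a $\vee$ with two true children. That circuit joins the path ${\downarrow}1\to{\uparrow}0$ of $x$ to the path ${\downarrow}0\to{\uparrow}1$ of $y$.

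We work in two settings:

- In the *marked* setting, a term is *legal* if each circuit carries one or two tokens.
- In the *plain* setting, there are no marks and all terms are legal.

A legal term is *clean* if its open paths carry no token. It is *good* if it is clean and has value $0$. In a clean term, passing to the next token on a circuit defines an involution $\sigma$ on marks. A mark $v$ is *single* if $\sigma v=v$.

### 2.3 The Separating Properties

A walking automaton with four states can follow the wires. Kleene's theorem therefore gives the following trails of RX.

- $\mathit{next}$ starts at pin ${\uparrow}0$ of a mark and stops at the first mark reached at pin ${\downarrow}1$.
- $\mathit{walk}$ starts at a gate, follows the wires from pin ${\uparrow}0$ of its first child, and may stop at any node one of whose pins it visits.

The single marks of a clean term, and the gates that close a circuit, are selected by

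$$\mathit{single}=p_\bullet\wedge\neg\langle\epsilon\cup\mathit{next}\rangle_{>1}\top,\qquad \mathit{closes}=p_\vee\wedge\neg\,\mathrm{loop}(\mathit{walk}).$$

A depth-first traversal can count, modulo 3, the nodes satisfying a formula. This gives the positive claims of our main theorem.

**Theorem 1.**

1. *On good terms of the marked setting, the property "the number of single marks is divisible by 3" is definable in RX$^{\#}$. No formula of RX with nominals accepts exactly the good terms with this property.*
2. *On good terms of the plain setting, the property "the number of circuits is divisible by 3" is definable in RX$^{\rm loop}$. No formula of RX$^{\#}$ with nominals accepts exactly the good terms with this property.*

*In both negative claims, the formula may behave arbitrarily on all other trees.*

## 3 Homogeneous Trees

### 3.1 Overview

Evaluating $\langle\alpha\rangle\phi$ is a reachability problem in the product of the tree with an automaton. We replace each symbol by a large term with the same wiring, so that the same states are reachable at every boundary between these terms. This can then be repeated for each level of nested tests.

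We first show that, on suitable terms, an automaton can only spread downwards, move upwards, tour the tree depth-first, or follow the wires. The main difficulty is that a tour may follow a circuit and resume at another mark. Lemma 10 neutralises these jumps.

The use of idempotent patterns, and the idea of reducing a walking automaton on them to a few kinds of moves, are due to Bojańczyk and Colcombet [BC06, BC08]. Unless stated otherwise, this section applies to both settings.

### 3.2 Preliminaries

Terms may now have *holes* $\square$, which are leaves with pins but no wires. Clean terms still have no holes. The *ports* of a term are its root and its holes. A *context* has one hole. The *wiring* of a term records the ends and the number of tokens of each open path.

A *substitution* $\theta$ replaces each symbol by a legal term with the same arity and wiring. A *frame* is a context $Z$ such that $Z[0]$ is good. If $t$ is good, then so is $Z[\theta(t)]$.

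A *system* has a finite set $Q$ of states. It gives each symbol a directed graph on $\text{ports}\times Q$, with some vertices designated as *sources*. It also has a *cap*, which is such a graph on one copy of $Q$. Gluing the graphs of the symbols, with the cap at the root, gives a graph with vertices $v.q$, for nodes $v$ and states $q$. A vertex is *lit* if it is reachable from a source.

**Theorem 2.** *For every system there are a frame $Z$, a substitution $\theta$ and a set $M\subseteq Q$ with the following property. For every good $t$, exactly the states of $M$ are lit at each node of $Z[\theta(t)]$ that corresponds to a node of $t$.*

The *behaviour* of a term consists of the reachability relation between its port vertices and the set of port vertices reachable from its sources. We identify the graph of a symbol or cap with its behaviour. Terms are *equivalent*, written $\equiv$, if they have the same behaviour and wiring. This is a congruence with finitely many classes in each arity.

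A pair $(Z,\theta)$ gives a *derived system*. In it, a symbol $a$ has the behaviour of $\theta(a)$, and the cap is the behaviour of $Z$ under the old cap. It suffices to prove Theorem 2 for a derived system.

We use induction on $|Q|$, the case $Q=\emptyset$ being trivial. A state is *settled* if it is lit at all nodes of all good terms, or at none. A settled state can be deleted, after making its successors sources in the first case. So it suffices to find a derived system with a settled state.

### 3.3 Lanes

A *passage* is a legal context other than $\square$ whose four open paths join the root and the hole and carry no token. Examples are $\oplus(t,\square)$ for clean $t$, $\vee(t,\square)$ for good $t$, and their mirror images.

**Lemma 3.** *Some derived system has a passage $e$ such that:*

- *(N1) $\Gamma(0,\square)\equiv\Gamma(\square,0)\equiv e$ for both gates $\Gamma$, and attaching $e$ to a port of a symbol or of the cap does not change its behaviour;*
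- *(N2) every passage has a power equivalent to $e$.*

*Proof.* Passages modulo $\equiv$ form a finite semigroup $S$. Take an idempotent $e$ in its minimal ideal. Then $eSe$ is a group with identity $e$. Wirings of passages are invertible, so $e$ has the identity wiring.

Let $z=e[0]$. For a gate $\Gamma$, put $L=e\,\Gamma(z,e\square)$ and $R=e\,\Gamma(e\square,z)$. Both lie in $eSe$ and have the identity wiring, and $L[z]\equiv R[z]$. Take the frame $e$, put $\theta(a)=e[a]$ for leaves, and put

$$\theta(\Gamma)=L^{-1}e\,\Gamma(R^{-1}L\square,\ e\square).$$

Filling either hole with $z$ gives $e$. Every new symbol absorbs $e$ at its ports, and every new passage lies in $eSe$. ∎

Call an assignment of sets of states to nodes *closed* if no edge leaves it. The closed assignments of a behaviour determine its edges. They are closed under union and intersection, and gluing terms composes them as relations. Let $E$ be the relation of $e$.

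**Lemma 4.** *We may assume in addition that $Q=D\cup U$ carries a partial order $\preceq$ such that:*

- *every port has the edges $p\to q$ for $p\preceq q$, called* switches;
- *the behaviour of $e$ has no source and is generated by switches, the edges $\mathrm{root}.p\to\mathrm{hole}.p$ for $p\in D$, and the edges $\mathrm{hole}.q\to\mathrm{root}.q$ for $q\in U$.*

*Proof.* By (N1), inserting $e$ at a node $v$ gives two nodes, both with the lit set of $v$. So a source in the behaviour of $e$ gives a settled state, and we assume there is none.

Let $\preceq$ be the preorder generated by the edges of $e$, forgetting ports. Thus $(X,X)\in E$ exactly when $X$ is upward closed. Lit sets are upward closed, so adding switches everywhere does not change them.

Adding switches also preserves (N1) and (N2). Indeed, $E=E^n$ for all $n\geq1$, so each pair in $E$ factors through some $X$ with $(X,X)\in E$. Insert $e$ at each inner node of a term. It follows that a closed assignment of upward closed sets to its ports extends to such an assignment on all its nodes. The same holds for assignments containing the sources. Hence adding switches at all nodes has the same effect on a behaviour as adding them at its ports only.

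Define $D$ and $U$ by the presence of the stated edges. An edge $\mathrm{root}.p\to\mathrm{hole}.q$ of $e$ gives a path through $e^n$. This path changes $\preceq$-class at most $|Q|$ times, so for large $n$ it crosses some copy of $e$ within one class. Hence $p\preceq p'\preceq q$ for some $p'\in D$. Upward edges are dual.

By (N1), paths can now pass from one symbol to the next using only states of $D\cup U$, and each lit set is the upward closure of its part in $D\cup U$. Thus we can delete any other state, and any one of two $\preceq$-equivalent states. If this removes a state, the induction hypothesis applies. ∎

We call states *lanes*: *down* lanes in $D$ and *up* lanes in $U$. An *entry* of a term is a down lane at its root or an up lane at a hole. An *exit* is an up lane at its root or a down lane at a hole. By (N1), every behaviour is generated by switches, edges from entries to exits, and sources at exits.

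**Lemma 5.** *For each passage $g$ there is an automorphism $\gamma$ of $(Q,\preceq,D,U)$ such that $g$ behaves as $e$, with $\mathrm{root}.p$ in the role of $\mathrm{root}.\gamma p$. The behaviours of passages and gates have no sources.*

*Proof.* A source would appear at a port of $e$, by (N2) or (N1).

On upward closed sets, $E(X,Y)$ means $X\cap D\subseteq Y$ and $Y\cap U\subseteq X$. This is a partial order. Let $C,C'$ be the relations of $g$ and of a power inverse to it. Then $CC'=C'C=E$ and $CE=EC=C$.

Each $X$ has some $Y$ with $C(X,Y)$ and $C'(Y,X)$, unique by antisymmetry. This defines a bijection $f$ that preserves unions and intersections. So $f$ is induced by an automorphism $\gamma$ of $(Q,\preceq)$. Moreover, $C(X,Y)$ holds exactly when $E(fX,Y)$ does. It follows that $f$ preserves $E$, so $\gamma$ preserves $D$ and $U$. ∎

### 3.4 Gates and Clean Terms

Write $p\to_t q$ for an edge in the behaviour of a clean term $t$.

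**Lemma 6.** *There are $I\subseteq D$, $O\subseteq U$ and a bijection $\pi:I\to O$ such that:*

1. *For $p\in D$, the set $\{q\in U: p\to_0 q,\ p\not\preceq q\}$ is nonempty exactly when $p\in I$. Its least element is then $\pi p$.*
2. *Each gate, with ports $r,x,y$, has a partition $I=I_L\sqcup I_R$. Its graph is generated by switches, some edges starting in $U\setminus O$, and the following* rails:
   - *for $p\in I_L$: $r.p\to x.p$, $\ x.\pi p\to y.p$, $\ y.\pi p\to r.\pi p$;*
   - *for $p\in I_R$: the same with $x$ and $y$ exchanged;*
   - *for a* broadcast *lane $p\in D\setminus I$: $r.p\to x.p$ and $r.p\to y.p$;*
   - *for a* gather *lane $q\in U\setminus O$: $x.q\to r.q$ and $y.q\to r.q$.*

*Proof.* We repeatedly use the following consequence of (N1).

(∗) If one child is filled with $0$, every path between vertices of the two remaining ports goes up in $\preceq$.

Let $D_x=\{p\in D:r.p\to x.p\}$ and $U_x=\{q\in U:x.q\to r.q\}$, and define $D_y,U_y$ likewise.

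Take $p\in D\setminus D_y$. In $\Gamma(0,\square)$ there is a path from $r.p$ to $y.p$. By (∗), all its vertices at $r$ or $y$ have state $p$. So it can be shortened to

$$r.p\to x.p'\to_0 x.q\to y.p,\qquad p\preceq p'\in D,\quad q\in U. \tag{1}$$

We claim that $p\in D_x$. Otherwise the mirror image of (1) gives $y.p\to_0 y.q'\to x.p$ for some $q'$. There are two cases.

- If $p'\in D_x$, then (1) and (∗) give $p'\preceq p$.
- If $p'\notin D_x$, there is a path $r.p'\to y.s\to_0 y.s'\to x.p'$. Continuing from $y.s'$ along (1) gives $s'\preceq p$. Then $r.p'\to y.s\to_0y.q'\to x.p$ gives $p'\preceq p$.

In both cases $p'=p$, so (1) shows $p\in D_x$ after all. Thus $D=D_x\cup D_y$. Reversing all edges gives $U=U_x\cup U_y$.

Put $I_L=D\setminus D_y$ and $O_L=U\setminus U_x$. In (1) we have $p\to_0q$. We also have $p\not\preceq q$, since otherwise $p\in D_y$. By (∗), $q\in O_L$.

Say that $p\in I_L$ and $q\in O_L$ *match* if $p\to_0q$ and $x.q\to y.p$. Every $p\in I_L$ has a match, and dually so does every $q\in O_L$. If $p$ and $q$ match, (∗) gives

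$$p\to_0q'\in U_y\ \Rightarrow\ q\preceq q',\qquad D_x\ni p'\to_0q\ \Rightarrow\ p'\preceq p.$$

So matching is a bijection $\pi:I_L\to O_L$. The mirror argument defines $\pi$ from $I_R=D\setminus D_x$ to $O_R=U\setminus U_y$.

Suppose $p\to_0q$ with $p\in D$, $q\in U$ and $p\not\preceq q$. By (∗), $(p,q)$ lies in $I_L\times O_L$ or in $I_R\times O_R$. This proves part 1, which also shows that $I$, $O$ and $\pi$ do not depend on the gate.

It remains to generate the edges from entries to exits. Those within one port are switches, by (∗). Up to mirroring and reversal, two kinds remain.

*An edge $r.p\to x.q$.* Here $p\preceq q$, which suffices if $p$ or $q$ is in $D_x$. Otherwise both are in $I_R$. Continuing to $x.\pi q$ and $r.\pi q$ shows $p\preceq\pi q$. The edge is then generated by $r.p\to y.p\to y.\pi q\to x.q$.

*An edge $x.q\to y.p$ with $q=\pi p_0$.* If $p_0\in I_L$, then (∗) gives $p_0\preceq p$, which suffices. If $p\in I_L$, it gives $q\preceq\pi p$, which also suffices. Otherwise $y.q\to x.p_0\to_0x.q\to y.p$ gives $q\preceq p$. The edge is then generated by $x.q\to r.q\to r.p\to y.p$. ∎

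**Lemma 7.** *For each clean $t$ there is a permutation $\rho_t$ of $I$ such that:*

1. *The behaviour of $t$ has no source and satisfies Lemma 6(1) with $\pi\rho_t$ in place of $\pi$. We call its edges $p\to\pi\rho_tp$ rails too.*
2. *$\rho_t$ preserves the sets $I_L,I_R$ of $\oplus$. If $t$ is good, it also preserves those of $\vee$.*
3. *With the partition of $\oplus$, the automorphism of $\oplus(t,\square)$ sends $p$ to $\rho_tp$ for $p\in I_L$, sends $\pi p$ to $\pi\rho_t^{-1}p$ for $p\in I_R$, and fixes $D\setminus I_L$ and $U\setminus\pi I_R$. The mirror statement holds for $\oplus(\square,t)$.*
4. *$\rho_{\oplus(s,t)}$ is $\rho_t\rho_s$ on $I_L$ and $\rho_s\rho_t$ on $I_R$.*

*Proof.* A source of $t$ would reach the root of $\oplus(t,\square)$ or $\oplus(\square,t)$, contrary to Lemma 5.

Let $\gamma$ be the automorphism of $\oplus(t,\square)$. A rail between $r.p$ and $y.p$ makes $p$ and $\gamma p$ comparable, and hence equal. So $\gamma$ fixes the stated lanes and permutes $I_L$ and $\pi I_R$.

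Since $t\equiv\oplus(t,0)$, we have $p\to_tq$ exactly when $\gamma p\to_0\gamma q$. Put $\pi\rho_t=\gamma^{-1}\pi\gamma$. Part 1 follows, and it determines $\rho_t$. The same argument applies to $\oplus(\square,t)$, and to $\vee(t,\square)$ for good $t$. This gives parts 2 and 3. Part 4 follows by conjugating $\pi\rho_t$ with the automorphism of $\oplus(s,\square)$. ∎

We call the automorphisms in part 3 *twists*. On each of the two parts of $I$ for $\oplus$, the pairs $(\rho_t,\text{value of }t)$ form a group. These groups divide $I$ into *orbits*. We will use the following rule.

(R) If $p,p'$ lie in one orbit $J$ and $p\to_t\pi p'$, then $\rho_tp=p'$.

Indeed, $p'=\rho_sp$ for some $s$, so $p\not\preceq\pi p'$. Hence $\pi\rho_tp\preceq\pi p'$. Twists act transitively on $\pi J$, so $\pi J$ is an antichain.

### 3.5 Bands and Tours

An orbit is *touring* if it lies within one part of $I$ for $\vee$. Otherwise it is *reflecting*. Good terms give a subgroup of index two that preserves these parts. Hence every true clean term exchanges the two parts of a reflecting orbit.

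Let $\mu=\oplus(1,\bullet)$ in the marked setting and $\mu=0$ in the plain setting. Let $f$ be a $\oplus$-product of an odd number of $1$'s with $\rho_f=\rho_1^{-1}$. Apply the substitution

$$1\mapsto\iota=\vee(1,\vee(\mu,f)),\qquad \bullet\mapsto\vee(\iota,\mu).$$

By (R), on a reflecting orbit $\rho_\iota$ agrees with $\rho_1$ on one part and with $\rho_1^{-1}$ on the other. So it is an involution there. In the plain setting, it is the identity on touring orbits.

From now on we work in this derived system. Lemmas 3–7 still apply to it. A mark can be *opened* as $\vee(1,\mu)$, where $\mu$ is regarded as a leaf with an unknown graph. The token-free wire of a mark passes only through its leaf $1$.

As a notational device, we split each lane of $D\cap U$ into a down copy and an up copy, joined by switches in both directions. The two copies still count as one state. Lanes in $I\sqcup O$ are *paired*. For a given gate, the lanes of $I_L\cup\pi I_R$ are on the *left side*, and the other paired lanes are on the *right side*.

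For $p$ in a reflecting orbit, the four lanes $p,\rho_1p,\pi p,\pi\rho_1p$ form a *band*. Identify them with pins according to their sides:

| | ${\downarrow}0$ | ${\downarrow}1$ | ${\uparrow}0$ | ${\uparrow}1$ |
|---|---|---|---|---|
| side for $\oplus$ | left | left | right | right |
| side for $\vee$ | left | right | right | left |

Outside the leaves $\mu$, **the rails of a band are exactly the wires of the term**, either all forwards or all backwards. By (R), good terms therefore fix band lanes, and the reflecting orbits of the new system have size two.

The *unit* of a paired lane is the set $J\cup\pi J$ containing it, for an orbit $J$ of the new system. Each unit is a band or consists of *touring lanes*. For clean $t$, let $t(p)$ be the other end of the rail of $t$ at the paired lane $p$. Write $\bar p=0(p)$.

Two paired lanes are *parallel* if they are on the same side for each gate and are both band lanes or both touring lanes.

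**Lemma 8.** *Let $p\preceq q$ be paired lanes.*

1. *If they are parallel, then for every clean $t$ the lanes $t(p),t(q)$ are parallel and $t(p)\preceq t(q)$.*
2. *Otherwise, take $p'$ in the unit of $p$ and $q'$ in the unit of $q$. Then $p'\preceq q'$ in each of these cases: $p',q'$ are on the same side for some gate; their $\oplus$-sides are those of $p,q$ respectively; one of the units is a band.*

*Proof.* For either gate, the left member of $\{p,\bar p\}$ is below the left member of $\{q,\bar q\}$. Indeed, in $\Gamma(0,\square)$ rails lead from a port copy of the former to both $x.p$ and $x.\bar p$. They also lead from both $x.q$ and $x.\bar q$ to a port copy of the latter. So (∗) applies. The same holds for right members. Call this fact (S).

If $p,q$ have the same $\oplus$-side, a twist followed by (S) gives $t(p)\preceq t(q)$. The map $t(\cdot)$ changes both sides of a lane, except that a true $t$ keeps the $\vee$-side of a band lane. This proves part 1.

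For part 2, we first find a related pair in the two units with opposite $\oplus$-sides. If $p,q$ have the same $\oplus$-side and different $\vee$-sides, (S) gives $p\preceq\bar q$. If both sides agree, then exactly one unit is a band, and applying $1(\cdot)$ leads to the previous case.

Twists move the two members of such a pair independently, each through its whole half of its unit. Applying (S) to all the resulting pairs gives the first case. The second case follows from the first, or by twisting $p$ and $q$ independently. In the third case we may assume that $p',q'$ have opposite $\oplus$-sides. A twist by $1$ then changes the $\vee$-side of the band lane and fixes the other lane, which reduces this case to the first. ∎

### 3.6 Passing a Mark

Assume in this subsection that there are no gather lanes. After opening all marks, the graph of a term is then generated by switches, rails and edges of $\mu$.

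The leaves $\mu$ cut the circuits into segments. A *short* segment runs from pin ${\uparrow}1$ of $\mu$ to its pin ${\downarrow}0$, inside one mark. A *long* segment runs from pin ${\uparrow}0$ of $\mu$ in a mark $v$ to pin ${\downarrow}1$ of $\mu$ in $\sigma v$.

Let $\mathcal N$ be the graph on lanes consisting of the switches, the edges of $\mu$, and two *return edges* for each band, one short and one long. A return edge goes from the lane by which the band leaves $\mu$ along that kind of segment to the lane by which it arrives. Since $\sigma=\sigma^{-1}$, paths of $\mathcal N$ lift as follows.

(L) Suppose $\mathcal N$ has a path from $p$ to $q$ with $n$ long edges. For each mark $v$ of a clean term, there is a path from $p$ at the leaf $\mu$ of $v$ to $q$ at the leaf $\mu$ of $\sigma^nv$.

Conversely, we map vertices $X$ to lanes $\lambda(X)$.

- A vertex at $\mu$ is mapped to its own lane.
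- Any other band vertex is mapped to the end of a return edge of its band. We use the short edge if the vertex lies on a short segment, and the long edge otherwise.
- In the clean term $u=\vee(\bullet,1)$, each touring vertex lies on a chain of rails between the root and $\mu$. It is mapped to the lane of this chain at $\mu$.

Define $\lambda'$ on band vertices in the same way, using starts of return edges in place of ends.

**Lemma 9.** *Consider a path from $X$ to $Y$ that uses only band lanes in a clean term, or only paired lanes in $u$. Then $\mathcal N$ has a path from $\lambda(X)$ to $\lambda(Y)$. In the first case it also has one from $\lambda'(X)$ to $\lambda'(Y)$.*

*Proof.* It suffices to treat one edge. Rails and edges at $\mu$ are immediate. For a switch at another node, we use Lemma 8.

- A parallel switch between bands exists at all four pins. Take it at $\lambda(X)$, and then take a return edge if necessary.
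- A parallel switch between touring lanes slides along the rails to $\mu$.
- A nonparallel switch involving a band relates all lanes of the two units.
- For a nonparallel switch between touring lanes there are two cases. At an ancestor of $\mu$, the map $\lambda$ preserves their $\oplus$-sides. At a leaf $1$, it sends both to the same $\vee$-side.

The claim about $\lambda'$ is dual. ∎

**Lemma 10.** *For each touring orbit $J$ there is a substitution $\theta$ with the following property. For all good $t$ and $j\in J$, the graph of $\theta(t)$ has paths from $j$ at the root to $j$ at every node corresponding to a node of $t$.*

*Proof.* In the plain setting, $\rho_1$ fixes $J$, so the rails suffice. Consider the marked setting.

For $j\in J$, take a path in $u$ from $\mathrm{root}.j$ to $\mathrm{root}.\pi\rho_uj$ without consecutive switches. We first remove broadcast lanes from it.

Suppose its first broadcast vertex is $v.b$. This vertex is entered by a switch, and $v$ is $\mu$ or an ancestor of $\mu$. Rails lead from $\mathrm{root}.b$ to $v.b$, so $b\to_u\pi\rho_uj$. As $b\notin I$, Lemma 7 gives $b\preceq\pi\rho_uj$. By twisting, $b$ is below all of $\pi J$. So, in place of switching to $b$, the path can switch to the chain of rails ending in $\mathrm{root}.\pi\rho_uj$.

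Now apply Lemma 9 and (L), and add the rails inside a mark. We obtain a permutation $h$ of $J$ and numbers $n_j\in\{0,1\}$ such that

$$v.j\ \text{ leads to }\ (\sigma^{n_j}v).\pi hj\quad\text{for every mark }v\text{ of every clean term.}$$

Here $h$ is $\rho_1^{-1}\rho_u$ or $\rho_u\rho_1^{-1}$, depending on the direction of $J$ at $\vee$. Both $1$ and $u$ are true, so some good term $s$ acts on $J$ as $h^{-1}$.

Put $\bullet_1=\oplus(\bullet,s)$. In a term whose circuits join copies of $\bullet_1$, a lane $j$ entering one copy can leave as $\pi j$. It does so from the same copy or from the $\sigma$-partner, and the alternative depends only on $j$. Define

$$F=\oplus(\bullet_1,\oplus(\bullet_1,\bullet_1)),\qquad \bullet_2=\oplus(1,\oplus(\vee(F,1),1)).$$

The path ${\downarrow}1\to{\uparrow}0$ of $F$ carries the first and third tokens, and $\vee(F,1)$ closes it into a circuit. The other path carries the middle token. Hence $\bullet_2$ is legal and has the wiring of $\bullet$.

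In any clean term containing $\bullet_2$, a lane $j$ entering its $F$ can leave **the same** $F$ as $\pi j$. Either it passes all three copies of $\bullet_1$ in place, or it jumps from one outer copy to the other and avoids the middle one.

Let $a$ be the restriction of $\rho_1$ to $J$. Then $\bullet_2$ carries $j$ to $\pi a^3j$, and the true clean term $\vee(\bullet_2,1)$ carries $j$ to $\pi a^4j$. Choose an even $k\ge4$ with $a^k=\mathrm{id}$. Define two $\oplus$-products:

- $\theta(1)$ consists of $\vee(\bullet_2,1)$ followed by $k-4$ leaves $1$;
- $\theta(\bullet)$ consists of $\bullet_2$ followed by $\theta(1)$ and $k-3$ leaves $1$.

These terms have the required wirings, and both carry $j$ to $\pi j$. Keep the other symbols unchanged. The rails of the gates then take $j$ on a depth-first tour of all nodes of $t$. ∎

### 3.7 Proof of Theorem 2

We use the frame

$$d=\oplus\bigl(1,\ \vee(1,\vee(\oplus(m,\square),1))\bigr),$$

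where $m=\oplus(1,\bullet)$ in the marked setting and $m=0$ in the plain one. In $d[t]$, for good $t$, one circuit contains both open paths of $t$ and all pins of $m$.

Each of the following five steps assumes that the objects treated in the earlier steps are absent.

**Step 1: sources in symbols.** By Lemmas 5 and 7, only $\bullet$ can have a source. It then has one at an up lane. Since $u$ has no source, this must be a band lane at an end of the token wire: from every other up lane, rails lead to the root of $u$.

This band is then lit along every circuit. In $d[t]$, all pins of $t$ lie on circuits. So the lanes of the band are settled under the frame $d$.

**Step 2: a gather lane $g$.** Fix a frame $Z$. Absorb it into the cap, delete $g$, and apply the induction hypothesis. This gives a frame $Z'$, a substitution and a set $M'$.

If $M'\ne\emptyset$, its states are settled in the corresponding derived system with $g$ restored. Suppose $M'=\emptyset$. If no path from a source reaches the hole of $ZZ'$, all states are settled under that frame. Otherwise, such a path uses $g$ at a node of $Z'$, and rails carry $g$ up to the hole of $Z$.

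So we may assume that each frame $Z$ has a frame $Z'$ that lights $g$ at the hole of $Z$, whatever is placed below $Z'$. Let $Z_1,\dots,Z_n$ represent all behaviours of frames under the cap. Choose $Z_i'$ in this way for $Z_iZ_1'\cdots Z_{i-1}'$. Then $g$ is lit at the root of the good term $s=Z_1'\cdots Z_n'[0]$ in every frame.

At any node $v$ of a good term, insert a power of $\oplus(s,\square)$ equivalent to $e$. The lane $g$ is lit in a copy of $s$ and rises to the top of the inserted passage. So it was already lit at $v$, and $g$ is settled.

**Step 3: touring lanes.** If none is ever lit in a good term, they are settled. Otherwise take a good term, a node $v$, and a path from a source to a touring vertex $v.p$ with no earlier touring vertex at $v$.

Insert at $v$ a gate $\oplus$ with a hole as its other child. This gives a frame $Z$. For every good content of the hole, the inserted passage behaves as $e$ up to a renaming of touring lanes. So the path survives: it lights $p$ above the new gate if $p\in I$, or below it if $p\in O$.

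Choose the side of the hole so that the next rail enters it. Then a fixed touring lane $j\in I$ is lit at the hole of $Z$ for every good content. By Lemma 10, $j$ is settled in a derived system.

**Step 4: a broadcast lane $b$.** All good terms now have the behaviour of $0$. If $b$ is never lit, it is settled. If it is lit at $v$, attach a hole at $v$ as in Step 3. For every good content the inserted passage is equivalent to $e$, so $b$ is lit above the new gate. Rails carry it to every node of the content, and it is settled under this frame.

**Step 5: bands.** Let $N$ exceed the number of bands by at least two. If no path leads from the root of $d^N$ to its hole, all states are settled under $d^N$. Otherwise take such a path and open the marks.

Let $C_1,\dots,C_N$ be the circuits of $d^N[0]$, from top to bottom. Only a nonparallel switch can change circuits, and only between consecutive ones. So the path contains, in order, switches from $C_i$ to $C_{i+1}$ for $1\le i<N$. They occur outside the copies of $m$.

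Two of these switches enter the same band $\beta$. Let $\kappa$ be the band from which the later one starts. By Lemma 8,

$$\text{every lane of }\kappa\text{ is below every lane of }\beta. \tag{2}$$

In the plain setting, the path from $\beta$ to $\kappa$ uses only rails and switches. By Lemma 8, each lane of $\beta$ is below the lane of $\kappa$ at the same pin. With (2), this gives $p\preceq\pi p$ in $\beta$, a contradiction.

In the marked setting, write $\beta^-\to\beta^+$ and $\kappa^-\to\kappa^+$ for the long return edges. By Lemma 9, $\mathcal N$ has paths from $\beta^+$ to $\kappa^+$ and from $\beta^-$ to $\kappa^-$.

By (2), $\kappa^+$ leads to $\beta^+$ both directly and through $\beta^-$. One of the two resulting cycles has an odd number of long edges. So $\beta^+$ reaches $\kappa^-$ with either parity.

Suppose $\beta$ is lit at one pin of a circuit, outside the interiors of marks. It then arrives at a mark. By (L), $\kappa$ is lit along all long segments of the circuit. By (2), $\beta$ is lit at all four pins of every node that the circuit visits.

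Apply this in $d^N[t]$, for good $t$. We may choose our path to start at a lit root vertex by a route that avoids the hole: take a path from a source to the hole, and keep the part after its last visit to the root. (If there is no such path, all states are settled under $d^N$.) So $\beta$ is lit on some $C_i$, and it spreads to $C_N$. Every pin of $t$ lies on a circuit, and each child shares a wire with its parent. Hence $\beta$ spreads to all nodes of $t$, and its lanes are settled. ∎

## 4 Application to XPath

### 4.1 Regular XPath

A *layout* $(C,\theta)$ consists of a substitution and a binary context $C$ with arbitrary labels. It describes the trees $C[\theta(t)]$ for good $t$. Their *pieces* are $C$ and the copies of the terms $\theta(a)$. A *refinement* replaces $t$ by $Z[\theta'(t)]$, for a frame $Z$ and a substitution $\theta'$.

A property of nodes is *uniform* if it depends only on the position of the node within $C$ or within $\theta(a)$. Uniform properties stay uniform under refinement.

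**Lemma 11.** *If $\psi$ and the tests of $\alpha$ are uniform in a layout, then $\langle\alpha\rangle\psi$ is uniform in some refinement.*

*Proof.* Translate $\alpha$ into a finite automaton with one final state that performs tests and moves between parents and children. Form its product with the tree, and reverse all edges. Take as sources the final vertices at nodes satisfying $\psi$. The formula holds at a node exactly when its initial vertex is lit.

Subdivide each edge between two pieces by a port vertex named after the transition used. By uniformity, the graph of a piece depends only on its symbol. So the behaviours of the pieces form a system, with $C$ as cap.

Apply Theorem 2. In each new piece, the lit vertices are those reachable inside it from its own sources and from $M$ at its ports. ∎

The same proof makes reachability from any uniform set of product vertices uniform.

### 4.2 Counting Formulas

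**Lemma 12.** *In the plain setting, Lemma 11 also holds for $\langle\alpha\rangle_{>k}\psi$.*

*Proof.* Use the same product graph. We must determine which vertices are reached by more than $k$ sources.

Refine $\equiv$ by recording, for each set of port vertices, the number of sources that reach it, up to $k+1$. This is still a congruence of finite index, so the proof of Lemma 3 applies to it.

In the resulting layout, put $e=\oplus(0,\square)$, $g=\oplus(1,\square)$ and $c=e^{|Q|+1}$. Refine by the frame $c$ and the substitution

$$0\mapsto c[0],\qquad 1\mapsto c\,g\,c\,c[0],\qquad \Gamma\mapsto c\,\Gamma(c\square,c\square).$$

Each tree now consists of a top part and *cores* (copies of $0$, $g$ or a gate), joined by *corridors* $cc$. Assign each half of a corridor to the core or top part next to it. Let $K^+$ be the core $K$ with its whole corridors. Call a vertex *heavy* if, within some $K^+$, more than $k$ sources reach it.

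We claim that a path which starts at a source assigned to $K$ and leaves $K^+$ meets a heavy vertex. Stop the path when it first reaches the far end of a corridor. Its last part crosses a copy of $c$ and stays inside that copy. So it visits some state $p$ at a node $w$, and later at a node $w'$ farther from $K$.

The core $K$ is equivalent to a term containing $k+1$ disjoint copies of $K^+$, in which each copy of this corridor is joined to the corresponding port by a context that is empty or equivalent to $e$.

- For $K=0$, take a $\oplus$-product of the copies.
- For a gate or $g$, complete $K^+$ to a passage $b\equiv e$ with this corridor at one end. To do so, fill another hole with $0$, or add a power of $g$ at the other end. Then attach $b^{k+1}$ to the port.

After replacing $K$ by this term, each copy of the source reaches its copy of $w.p$. The passage between that node and $w'$ is equivalent to $e$, as is the passage between $w$ and $w'$. So all $k+1$ sources reach $w'.p$. By equivalence, $w'.p$ was already heavy. This proves the claim.

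Consequently, whether more than $k$ sources reach a vertex is determined by its position and by three further data:

1. the symbols of the adjacent pieces, and the ports at which they are attached;
2. whether it is reachable from a heavy vertex;
3. which of the finitely many sources assigned to the top part reach it.

To make the first datum uniform, apply Theorem 2 to the system in which each piece lights, at each port, a state naming the piece and the port. The heavy vertices are then uniform. The other two data become uniform by the remark after Lemma 11. ∎

### 4.3 Proof of Theorem 1

Suppose that a formula $\phi$ of the weaker logic, with $n$ nominals, defines the property on good terms. Let $\#t$ be the number of single marks of $t$ in part 1, and its number of circuits in part 2.

Treat nominals as parts of labels. The binary trees whose root satisfies $\phi$ form a regular language. So there are finitely many contexts $C_1,\dots,C_\ell$ such that every context accepts the same contents as one of them.

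Apply Lemmas 11 and 12 to the subformulas of $\phi$, from the inside out, for each $C_i$ in turn. Each application refines the frame and substitution obtained so far. We get $Z$ and $\theta$ such that the terms $Z[\theta(t)]$, for good $t$, are interchangeable for $\phi$ in every context.

For part 1, put

$$A=\oplus\bigl(0,\oplus(\vee(\bullet,1),\vee(\bullet,1))\bigr),\qquad B=\vee\bigl(0,\vee(\bullet,\oplus(1,\oplus(\bullet,1)))\bigr).$$

For part 2, put $A=\oplus(0,\vee(1,1))$ and $B=\vee(0,\oplus(1,1))$. In both cases $A$ and $B$ are clean and contain each symbol equally often. We have $\#B=0$, while $\#A$ is $2$ in part 1 and $1$ in part 2.

For $i=0,1,2$, let $t_i$ be a $\oplus$-product of $2i$ copies of $A$ and $4-2i$ copies of $B$. These terms are good, and the numbers $\#t_i$ are distinct modulo 3.

Substitutions preserve wirings, so $\#Z[\theta(t)]-\#t$ depends only on how often each symbol occurs in $t$. Hence one of the three terms $Z[\theta(t_i)]$, say $s$, has the property, and another, $s'$, does not.

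A $\oplus$-product of $n+1$ copies of $s$ is good and has the property. Place the nominals so that $\phi$ holds at its root. Some copy of $s$ contains no nominal. Replacing that copy by $s'$ preserves $\phi$ and goodness, but destroys the property. This is a contradiction. ∎

**Corollary 13.** *No formula of RX is equivalent to $\mathit{single}$, and no formula of RX$^{\#}$ is equivalent to $\mathit{closes}$. The trails of neither logic are closed under the XPath operator* `intersect`, *nor under* `except`.

*Proof.* An equivalent formula could be used in the depth-first count of Section 2.3, contrary to Theorem 1. For the second claim, note that

$$\mathrm{loop}(\alpha)\equiv\langle\epsilon\cap\alpha\rangle\top\equiv\neg\langle\epsilon\setminus\alpha\rangle\top .\qquad ∎$$

## 5 Related Work

**Counting over trees.** Graded paths extend the graded modalities of [KSV02] from successors to regular paths. The papers [BGLS10, BL14] study them inside the μ-calculus, where the issues are succinctness and complexity. The translation of XPath in [BGLS10] names the context node of a count by a fresh nominal. Theorem 1 shows that no fixed number of guessed nominals can replace counting in Regular XPath. Bednarczyk, Charatonik and Kieroński [BCK17] study when counting quantifiers add power to two-variable logic on trees.

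**Extensions of Regular XPath.** PDL on ordered trees, including its ability to evaluate Boolean circuits, is studied in [ABD+05]. Loop tests give FO$^*$ [tC06]. Subtree relativisation gives first-order logic with monadic transitive closure, which is weaker than MSO [tCS10]. Invisible pebbles give all of MSO [EHS18]. These results do not separate Regular XPath from its extensions by counting or by loop tests.

**Tree-walking automata.** The closest technique is the pattern method of Bojańczyk and Colcombet [BC06, BC08], extended to pebbles and nested automata in [BSSS06, tCS10]. Our patterns must preserve a wiring and its tokens, and must give the same reachable states at every boundary. The normalisation in Lemma 3 is the classical isotopy that turns a quasigroup into a loop. Wirings compose as Brauer diagrams do.

## 6 Conclusion

On finite ordered trees, graded paths increase the expressive power of Regular XPath without giving it loop tests. The first gap appears already for the threshold one and a path that selects at most two nodes. The lower bounds hold for every nesting depth of tests, because Theorem 2 reproduces the same family of terms at each level.

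We do not know whether higher thresholds, or deeper nesting of counting formulas, give a strict hierarchy inside RX$^{\#}$.
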